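# Distribution Testing with Limited Alarms: Tight Bounds for Uniformity Testing under AND and Threshold Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed uniformity testing, each of $k$ players draws $q$ samples from an unknown distribution on $n$ elements, and then either stays silent or raises an alarm. Under the AND rule, a single alarm rejects the hypothesis that the distribution is uniform. The bounds of Fischer, Meir and Oshman and of Meir, Minzer and Oshman leave open how many samples this rule can save. We determine the tradeoff. To detect distance $\epsilon$, no number of players suffices when $q\ll1/\epsilon$. When $q\gg 1/\epsilon$, the least number of players satisfies, up to an additive constant,
$$\ln k=\Theta\left(\min\left\{\frac1{\epsilon^2}\ln\Big(1+\frac{n}{\epsilon^2q^2}\Big),\ \frac1\epsilon\ln\Big(1+\frac n{\epsilon q}\Big)\right\}\right).$$
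For the rule that rejects at $T\le\epsilon^{-4}$ alarms, and any constant error probability below $1/3$, the same formula holds with $\epsilon T^{1/4}$ in place of $\epsilon$ and $k/T$ in place of $k$. The lower bound extends the distribution exchange argument of Tao, Zhang and Zhou from collaborative bandits to a high-dimensional family of alternatives.

## 1 Introduction

A system that collects data at many sites needs to notice when the data stop following the expected distribution. In the cheapest arrangement, each site inspects its own samples and says nothing unless they look suspicious. This paper asks how much sampling such an arrangement saves over a single site. We answer the question for *uniformity testing*, with matching algorithms and lower bounds.

**Uniformity Testing.** Let $u$ be the uniform distribution on $[n]$, where $n\ge2$, and let $\epsilon\in(0,1/2]$. A distribution $p$ is *$\epsilon$-far* if $\|p-u\|_1\ge\epsilon$. A tester with error $\delta$ accepts $u$ with probability at least $1-\delta$, and accepts each $\epsilon$-far distribution with probability at most $\delta$. A centralized tester needs $\Theta(\sqrt n/\epsilon^2)$ samples [Pan08, VV17]. Throughout, $\delta$ is fixed, and $c,C$ denote positive constants that depend only on $\delta$.

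**Testing with Alarms.** There are $k$ players, each holding $q$ independent samples from $p$. Without communicating, each player decides whether to raise an alarm, and a referee sees these $k$ decisions. The *$T$-threshold rule* rejects exactly when there are at least $T$ alarms. The case $T=1$ is the *AND rule*, under which the network accepts only if every player does. Our lower bounds allow shared randomness and a different strategy for each player. Our algorithms use identical players and private randomness.

**Savings under Local Rules.** Fischer, Meir and Oshman [FMO18] introduced this problem. They gave an AND tester with $q=O(\sqrt n/(\epsilon^2k^{\Theta(\epsilon^2)}))$. They also showed that a threshold $T=\Theta(\epsilon^{-4})$ allows $q=O(\sqrt{n/k}/\epsilon^2)$ over a range of $k$.

Meir, Minzer and Oshman [MMO19] proved that no referee improves on the latter bound when $k\le n$. For the AND rule they proved $q=\Omega(\sqrt n/(\epsilon^2\ln^2k))$, provided that $k\le2^{c/\epsilon}$.

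Three gaps remain. For moderate $k$, the factor saved by the AND rule could be anywhere from a constant to $\ln^2k$. For large $k$, it could be $k^{\Theta(\epsilon^2)}$ or $k^{\Theta(\epsilon)}$. The tradeoff for thresholds between $1$ and $\epsilon^{-4}$ is also undetermined.

**Our Contributions.** Table 1 compares our results with the earlier ones.

| rule | samples per player | UB/LB | ref. |
|---|---|---|---|
| AND | $O\big(\sqrt n/(\epsilon^2k^{\Theta(\epsilon^2)})\big)$ | UB | [FMO18] |
| AND, $k\le 2^{c/\epsilon}$ | $\Omega\big(\sqrt n/(\epsilon^2\ln^2k)\big)$ | LB | [MMO19] |
| AND, all $k\ge2$ | $\Theta\Big(\frac1\epsilon+\frac1\epsilon\min\Big\{\sqrt{\frac n{k^{\Theta(\epsilon^2)}-1}},\frac n{k^{\Theta(\epsilon)}-1}\Big\}\Big)$ | both | **new** |
| $T=\Theta(\epsilon^{-4})$ | $O\big(\sqrt{n/k}/\epsilon^2\big)$ | UB | [FMO18] |
| $T$ up to about $\epsilon^{-2}$, $k\le\sqrt n$ | $\tilde\Omega\big(\sqrt n/(T\epsilon^2)\big)$ | LB | [MMO19] |
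| $T\le\epsilon^{-4}$, $k\ge CT$, $\delta<1/3$ | the new AND bound at $(\epsilon T^{1/4},\,k/T)$ | both | **new** |

*Table 1: Bounds for distributed uniformity testing. The notation $\tilde\Omega$ hides logarithmic factors.*

To state the results precisely, define
$$x=\frac1{\epsilon^2\sqrt T},\qquad \Psi(y,m)=\min\left\{y\ln\Big(1+\frac{yn}{q^2}\Big),\ m\ln\Big(1+\frac{mn}q\Big)\right\}.$$

**Theorem 1.** *Let $1\le T\le\epsilon^{-4}$. Assume that $\delta<1/3$, or that $T=1$ and $\delta<1/2$. If $q<c\sqrt x$, there is no $T$-threshold tester. If $q\ge C\sqrt x$, the least number $k^*$ of players in a $T$-threshold tester satisfies*
$$cT\,e^{c\Psi(x,\sqrt x)}\le k^*\le CT\,e^{C\Psi(x,\sqrt x)}.$$

**Corollary 2.** *Let $\delta<1/2$ and $k\ge2$, and put*
$$Q(k)=\frac1\epsilon\left(1+\min\left\{\sqrt{\frac n{k^{\epsilon^2}-1}},\ \frac n{k^\epsilon-1}\right\}\right).$$
*The least number $q^*$ of samples per player under the AND rule satisfies $c\,Q(k^C)\le q^*\le C\,Q(k^c)$.*

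This is the sense in which our bounds are tight; we do not determine the constants in the exponents. The main consequences are the following.

1. *The saving for moderately many players.* For $2\le k\le2^{\min\{1/\epsilon,n\}}$, the AND rule needs $\Theta(\sqrt n/(\epsilon^2\sqrt{\ln k}))$ samples. This improves both earlier bounds.

2. *Both exponents occur.* When $n$ is large compared with the other parameters, the exponent $\Theta(\epsilon^2)$ of [FMO18] is optimal. With enough players the exponent $\Theta(\epsilon)$ takes over, and $k=n^{\Theta(1/\epsilon)}$ players bring $q$ down to its minimum $\Theta(1/\epsilon)$.

3. *The value of each threshold.* For large $n$, the exponent of $k/T$ is $\Theta(\epsilon^2\sqrt T)$. A threshold of order $\epsilon^{-4}$ is therefore necessary for an exponent independent of $\epsilon$.

4. *A bound for every referee.* The large-$n$ lower bound holds for every $\delta<1/2$ and every referee, provided the expected number of alarms under $u$ is at most $T$ (Theorem 3). For general $n$, our bound in this setting has $\epsilon x$ in place of $\sqrt x$, and we do not claim that it is tight.

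**Related Works.** The key idea comes from Tao, Zhang and Zhou [TZZ19], who proved round lower bounds for collaborative best arm identification. Their *distribution exchange lemma* compares the probabilities of infrequent local events multiplicatively. They do not consider distribution testing.

The closest lower bound is that of [MMO19], which uses Fourier analysis to show that a very biased bit reveals little about the hard distributions of Paninski [Pan08]. We use the same distributions. Our moment formula is a higher-order version of the standard second moment computation for mixtures [IS03].

On the algorithmic side, the reduction to a local test with a multiplicative gap is due to [FMO18]. The use of majorization to find a worst-case alternative is due to Diakonikolas, Gouleakis, Peebles and Price [DGPP18]. Other communication constraints are studied in [ACT20, DGKR19], and collision testers for several distributed models in [Mei21]. Goldreich's reduction from identity testing to uniformity testing [Gol16] acts on each sample separately, so our upper bounds also apply to testing identity to any known distribution.

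## 2 Techniques Overview

**Lower bound.** Suppose we bound, in total variation, how much each player's decision changes with the input. Summing over the players loses a factor of $k$. The same obstacle arises in [TZZ19], where all agents must finish a round on time. It is overcome there by showing that an event of probability $\gamma$ changes by a small fraction of $\gamma$, plus a negligible term. The total change then depends on the expected number of such events, while the number of agents enters only through its logarithm.

Alarms are infrequent events of this kind. However, the comparison in [TZZ19] is between two coins that one agent cannot distinguish. In our problem, a player with $q\gg\epsilon^{-2}$ can distinguish $u$ from any *fixed* far distribution. The comparison can therefore hold only on average over a family of alternatives.

We prove such an averaged comparison by duality. It reduces to bounding the $t$-th moment, for $t\approx\ln(k/T)$, of an arbitrary weighted average of likelihood ratios. Two conditions keep this moment bounded, and they give the two terms of $\Psi$.

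For a threshold $T$, the relative change must be below $1/\sqrt T$. To reach this precision we treat the size of the perturbation as a complex variable. We bound the moment on a circle of radius about $\epsilon T^{1/4}$ and apply Cauchy's estimate.

**Upper bound.** It is enough to find a local event that is not too rare under $u$, and is more likely by a factor $1+\Omega(1/\sqrt T)$ under every far distribution. Every far distribution majorizes one fixed distribution. We therefore use the event that the likelihood ratio of a random relabeling of that distribution is large.

To show that this event is not too rare, we correlate the likelihood ratio with two statistics. One counts collections of about $x$ disjoint colliding pairs. The other counts groups of about $\sqrt x$ equal samples. Their second moments again give the two terms of $\Psi$.

## 3 Lower Bounds for Testers with Few Alarms

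This section proves the following theorem. The standard inequalities we use are listed in Appendix A.

**Theorem 3.** *Let $T\ge1$, and consider a tester with error $\delta$ in one of two settings.*

*(a) $\delta<1/2$ and $m=\epsilon x$. Either the referee uses the $T$-threshold rule, or the referee is arbitrary and the expected number of alarms under $u$ is at most $T$.*

*(b) $\delta<1/3$ and $m=\sqrt x$. The referee uses the $T$-threshold rule.*

*Then $q\ge cm$ and $\ln(2+k/T)\ge c\,\Psi(x,m)$.*

### 3.1 The Hard Input Distribution

Put $h=\lfloor n/2\rfloor$ and $\lambda=q/n$. For $z\in\{\pm1\}^h$, define $z(2i-1)=z_i$ and $z(2i)=-z_i$, and set $z(n)=0$ if $n$ is odd. For $\eta\in(0,1]$, let
$$p_{z,\eta}(a)=\frac{1+\eta z(a)}n,\qquad a\in[n].$$
Its distance from $u$ is $2h\eta/n\ge2\eta/3$.

The vector $z$ is always uniformly random. Norms of functions of $z$ refer to this distribution, and norms of functions of the samples refer to $u^{\otimes q}$.

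A player's strategy is a function $\varphi:[n]^q\to[0,1]$ giving the probability of an alarm. Write
$$\gamma=\mathbb E_u\varphi,\qquad \Delta(z)=\mathbb E_{p_{z,\eta}}\varphi-\gamma,\qquad \Delta^{\rm ev}(z)=\frac{\Delta(z)+\Delta(-z)}2.$$

**Lemma 4 (Averaged Exchange Lemma).** *Let $0<m\le\sqrt y$ and $\eta^2y\le1/4$. Suppose that $t$ is an even integer with $2\le t\le\Psi(y,m)/8$, or that $q\le m$ and $t=\infty$. Then every strategy satisfies*
$$\|\Delta\|_2\le(2\eta m+6\eta^2y)\,\gamma^{1-1/t},\qquad \|\Delta^{\rm ev}\|_2\le6\eta^2y\,\gamma^{1-1/t}.$$

For events of probability at least $e^{-t}$, these are multiplicative bounds. We first derive the theorem, and then prove the lemma in Sections 3.3 and 3.4.

### 3.2 Proof of Theorem 3

Let $\sigma=1$ in setting (a) and $\sigma=1/2$ in setting (b). Fix $\tau>0$ such that
$$\delta<\sigma(1-\delta)-2\tau.\tag{1}$$
We choose further constants in the following order: $V_0$ large, and then $\kappa$, $\theta$ and $c$ small. Write $\Psi=\Psi(x,m)$, and suppose for a contradiction that $q<cm$ or $\ln(2+k/T)<c\Psi$.

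Take $\eta=2\epsilon$, so that every $p_z:=p_{z,\eta}$ is $\epsilon$-far. Fix the shared randomness. Let $\mathrm{acc}(p)$ be the resulting acceptance probability, and let $\gamma_i,\Delta_i$ be the quantities above for player $i$. The variance of the number of alarms under $u$ is
$$V=\sum_i\gamma_i(1-\gamma_i).$$
We will show that
$$V\le V_0T\quad\Longrightarrow\quad \mathbb E_z\,\mathrm{acc}(p_z)\ge\sigma\,\mathrm{acc}(u)-\tau.\tag{2}$$

To see that this suffices, note that the expected number of alarms under $u$ is at least $V$. For a threshold rule with $V>V_0T\ge 2T$, Chebyshev's inequality gives $\mathrm{acc}(u)\le4/V\le\tau$, so the conclusion of (2) holds anyway. For an arbitrary referee, Markov's inequality shows that $V>V_0T$ has probability at most $1/V_0\le\tau$ over the shared randomness. In both cases, averaging gives $\delta\ge\sigma(1-\delta)-2\tau$, contradicting (1).

**Parameters.** Assume $V\le V_0T$, and set
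$$U=\max\{V,1\},\qquad R=V_0T/U\ge1,\qquad y=\theta^2x\sqrt R,\qquad m'=\theta mR^{1/4}.$$
In both settings $m\le\sqrt x$, so $m'\le\sqrt y$. Direct substitution gives
$$\eta^2y=4\theta^2\sqrt{V_0/U},\qquad \eta m'\le2\theta V_0^{1/4}.$$
In setting (a) we also have $\eta m'=2\theta R^{1/4}/\sqrt T\le2\theta\sqrt{V_0/U}$.

Put $\rho_1=2\eta m'+6\eta^2y$ and $\rho_2=6\eta^2y$. For small enough $\theta$ we have $\eta^2y\le1/4$ and
$$\rho_1\le\kappa,\qquad\rho_2\le\kappa/\sqrt U,\qquad\text{and in setting (a),}\quad\rho_1\le\kappa/\sqrt U.\tag{3}$$

If $q<cm$, then $q\le m'$ and we take $t=\infty$. Otherwise $\Psi>(\ln2)/c$, and we take $t$ to be the largest even integer not exceeding $\Psi(y,m')/8$. Since $\ln(1+av)\ge a\ln(1+v)$ for $a\in[0,1]$, we have $\Psi(y,m')\ge\theta^4R^{1/4}\Psi$. Using $\ln R\le4R^{1/4}$, for small enough $c$ we obtain $t\ge4$ and
$$t\ge\theta^4R^{1/4}\Psi/16\ge\ln R+c\Psi\ge\ln(k/U).$$

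Let $\bar\gamma_i=\min\{\gamma_i,1-\gamma_i\}$, so that $\sum_i\bar\gamma_i\le2U$. A player with $\bar\gamma_i=0$ makes the same decision on every input, and we omit such players from the sums below. Apply Lemma 4 with parameters $(y,m')$ to $\varphi_i$ or to $1-\varphi_i$. This gives
$$\|\Delta_i\|_2\le\rho_1\bar\gamma_i^{1-1/t},\qquad\|\Delta_i^{\rm ev}\|_2\le\rho_2\bar\gamma_i^{1-1/t}.\tag{4}$$
By Hölder's inequality,
$$\sum_i\bar\gamma_i^{1-1/t}\le\sum_i\bar\gamma_i^{1-2/t}\le k^{2/t}(2U)^{1-2/t}\le15U.\tag{5}$$

**Case 1: setting (a), or $V\le V_0$.** By (3), $\rho_1^2U\le\kappa^2V_0$. Given $z$, the decisions are independent. The KL divergence between their laws under $p_z$ and under $u$ is therefore at most
$$\sum_i\frac{\Delta_i(z)^2}{\gamma_i(1-\gamma_i)}\le2\sum_i\frac{\Delta_i(z)^2}{\bar\gamma_i}.$$
By (4) and (5), its expectation is at most $30\kappa^2V_0$. The inequalities of Pinsker and Jensen give
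$$\mathbb E_z|\mathrm{acc}(p_z)-\mathrm{acc}(u)|\le\kappa\sqrt{15V_0}\le\tau,$$
which proves (2).

**Case 2: setting (b) and $V>V_0$.** Now $U=V$. Put $\kappa'=90\kappa/\tau$, and call $z$ *good* if
$$\sum_i|\Delta_i(z)|\le\kappa'V,\qquad\sum_i|\Delta_i(-z)|\le\kappa'V,\qquad\sum_i|\Delta_i^{\rm ev}(z)|\le\kappa'\sqrt V.$$
By (3)–(5) and Markov's inequality, each condition fails with probability at most $\tau/6$. Also, $z$ is good exactly when $-z$ is good.

In every good pair $\{z,-z\}$, at least one member, say $z$, has $\sum_i\Delta_i(z)\le\kappa'\sqrt V$. Let $\mu$ be the mean number of alarms under $u$. Under $p_z$, the number of alarms has mean at most $\mu+\kappa'\sqrt V$. Its variance $V_z$ satisfies $|V_z-V|\le\kappa'V$, because $\gamma(1-\gamma)$ is $1$-Lipschitz in $\gamma$.

Let $s=(T-\mu)/\sqrt V$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives
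$$\mathrm{acc}(u)\le\Phi(s)+V^{-1/2},\qquad \mathrm{acc}(p_z)\ge\Phi\big((s-\kappa')\sqrt{V/V_z}\big)-V_z^{-1/2}.$$
As $\kappa'\to0$, the difference between these two values of $\Phi$ tends to zero uniformly in $s$. Hence $\mathrm{acc}(p_z)\ge\mathrm{acc}(u)-\tau/2$ for large $V_0$ and small $\kappa$. This holds for at least a $(1-\tau/2)/2$ fraction of all $z$, which proves (2). ∎

### 3.3 Moments of Weighted Likelihood Ratios

For a real function $g$ on $\{\pm1\}^h$ and a complex number $w$, define
$$G_w(X_1,\dots,X_q)=\mathbb E_z\Big[g(z)\prod_{a=1}^q\big(1+wz(X_a)\big)\Big]=\sum_{r=0}^qw^rH_r(X_1,\dots,X_q).$$
We will bound the coefficients $H_r$.

Fix an even integer $t\ge2$ and a radius $\beta>0$. For uniform $Z\in\{\pm1\}^t$, let
$$\zeta(Z)=\frac12\prod_{s=1}^t(1+\beta Z_s)+\frac12\prod_{s=1}^t(1-\beta Z_s)-1=\sum_J\beta^{|J|}\prod_{s\in J}Z_s,\qquad W=e^{2\lambda\zeta}.$$
Here and below, $J$ ranges over the nonempty subsets of $[t]$ of even size. We have $\mathbb E\zeta=0$ and $|\zeta|\le\cosh(\beta t)-1$. Thus $\mathbb EW\ge1$, and Hoeffding's lemma gives
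$$\mathbb Ee^{a\zeta}\le\exp\big(a^2(\cosh(\beta t)-1)^2/2\big).\tag{6}$$
We also use the following inequality, which follows by comparing power series:
$$\cosh v-1\le\tfrac v2(e^v-1)\qquad(v\ge0).\tag{7}$$

**Lemma 5.** *If $t\le\Psi(\beta^{-2},\beta^{-1})/8$, then $(\mathbb EW)^h\le2^t$ and $\mathbb EW^2\le\sqrt2$.*

*Proof.* The two terms of $\Psi$, together with Bernoulli's inequality, give
$$e^{\beta t}-1\le\frac n{8\beta q},\qquad e^{3\beta^2t}-1\le\frac{3n}{8\beta^2q^2}.$$
By (7), it follows that
$$\cosh(\beta t)-1\le\frac t{16\lambda},\qquad\cosh(3\beta^2t)-1\le\frac{9t}{16n\lambda^2}.\tag{8}$$

First suppose $\beta\le1$, and let $S=\sum_sZ_s$. Since $0\le1\pm\beta Z_s\le e^{\pm\beta Z_s}$ and $|S|\le t$,
$$\zeta\le\cosh(\beta S)-1\le\frac{S^2}{t^2}\big(\cosh(\beta t)-1\big)\le\frac{S^2}{16\lambda t}.$$
Writing $\zeta_+=\max\{\zeta,0\}$, we obtain
$$\mathbb EW^2\le\mathbb Ee^{4\lambda\zeta_+}\le\mathbb Ee^{S^2/(4t)}\le\sqrt2.$$
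Bonami's inequality gives $\|\zeta\|_4^2\le\sum_J(3\beta^2)^{|J|}\le\cosh(3\beta^2t)-1$. Now use $e^v\le1+v+\frac{v^2}2e^{v_+}$, Cauchy–Schwarz and (8):
$$\mathbb EW\le1+2\lambda^2\|\zeta\|_4^2\,\big(\mathbb Ee^{4\lambda\zeta_+}\big)^{1/2}\le1+2^{1/4}\cdot\frac{9t}{8n}.$$
Since $h\le n/2$ and $2^{1/4}\cdot9/16<\ln2$, this gives $(\mathbb EW)^h\le2^t$.

Next suppose $\beta>1$. Then
$$(\cosh(\beta t)-1)^2\le\frac{\cosh(2\beta t)-1}2\le\frac{\cosh(3\beta^2t)-1}2\le\frac{9t}{32n\lambda^2}.$$
By (6), $(\mathbb EW)^h\le e^{9t/32}\le2^t$ and $\mathbb EW^2\le e^{9t/(4n)}$. The first term of $\Psi$ gives $t\le n/(8\beta^4q^2)\le n/8$. Hence $\mathbb EW^2\le e^{9/32}<\sqrt2$. ∎

**Lemma 6.** *Suppose that $g\equiv1$, or that $\|g\|_2\le1$ and $\mathbb EW^2\le\sqrt2$. Then for every $r$,*
$$\|H_r\|_t\le\beta^{-r}\big(2(\mathbb EW)^h\big)^{1/t}.$$

*Proof.* Cauchy's formula expresses $H_r$ as the average of $w^{-r}G_w$ over the circle $|w|=\beta$. By Minkowski's inequality, it suffices to prove $\|G_w\|_t^t\le2(\mathbb EW)^h$ on this circle.

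Let $G_w^{(N)}$ be defined like $G_w$, but with $N$ samples. Under $u$ it is a martingale in $N$, so its $t$-th absolute moment is nondecreasing in $N$. Take $N$ to be an independent Poisson variable with mean $q$. Since $\Pr[N\ge q]\ge1/2$,
$$\|G_w\|_t^t\le2\,\mathbb E|G_w^{(N)}|^t.$$

Put $w_s=w$ for $s\le t/2$ and $w_s=\bar w$ for $s>t/2$, and let $\zeta_w(Z)=\sum_J\prod_{s\in J}w_sZ_s$. Let $z^1,\dots,z^t$ be independent copies of $z$, and write $Z^i=(z_i^1,\dots,z_i^t)$. For one uniform sample $X$,
$$\mathbb E_X\prod_s\big(1+w_sz^s(X)\big)=1+\frac2n\sum_{i=1}^h\zeta_w(Z^i).$$
Since $\mathbb Ev^N=e^{q(v-1)}$, it follows that
$$\mathbb E|G_w^{(N)}|^t=\mathbb E\Big[\prod_sg(z^s)\prod_ie^{2\lambda\zeta_w(Z^i)}\Big].$$

Expand $g$ in its Fourier series and each exponential in its power series. Every resulting monomial in the signs has expectation $0$ or $1$. Replacing all coefficients by their absolute values therefore gives
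$$\mathbb E|G_w^{(N)}|^t\le\mathbb E\Big[\prod_sg^+(z^s)\prod_iW(Z^i)\Big],\tag{9}$$
where the Fourier coefficients of $g^+$ are the absolute values of those of $g$. In particular $\|g^+\|_2=\|g\|_2$. If $g\equiv1$, the right side is $(\mathbb EW)^h$ and we are done.

In the other case, we claim that all functions $f_1,\dots,f_t:\{\pm1\}\to[0,\infty)$ satisfy
$$\mathbb E\Big[W(Z)\prod_sf_s(Z_s)\Big]\le\mathbb EW\cdot\prod_s\|f_s\|_2.\tag{10}$$
By scaling, assume $f_s(Z_s)=1+b_sZ_s$ with $|b_s|\le1$. Put $P=\prod_s\|f_s\|_2=\prod_s(1+b_s^2)^{1/2}$. Since $W(Z)=W(-Z)$, only the even part of $\prod_sf_s(Z_s)$ contributes. Write this even part as $1+\xi$. Then $\mathbb E\xi=0$, and
$$\mathbb E\xi^2=\frac{\prod_s(1+b_s^2)+\prod_s(1-b_s^2)}2-1\le\frac{P^2+P^{-2}}2-1\le2(P-1)^2.$$
Also $\mathrm{Var}(W)\le\sqrt2-1<1/2$. By Cauchy–Schwarz, the left side of (10) is
$$\mathbb EW+\mathrm{Cov}(W,\xi)\le\mathbb EW+(P-1)\le P\,\mathbb EW.$$
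This proves the claim.

Finally, replace $g^+$ by $|g^+|$ in (9), condition on $Z^1,\dots,Z^{h-1}$, and apply (10) to $Z^h$. This produces one factor $\mathbb EW$. It also replaces $|g^+|$ by its root mean square over the last coordinate, which is a nonnegative function with the same $2$-norm. After $h$ such steps, (9) is at most $(\mathbb EW)^h\|g\|_2^t$. ∎

The linear coefficient has a better bound.

**Lemma 7.** *If $\|g\|_2\le1$ and $t\le m\ln(1+mn/q)$, then $\|H_1\|_t\le2m$.*

*Proof.* Let $\hat g_i=\mathbb E_z[g(z)z_i]$, so that $\sum_i\hat g_i^2\le1$. The variable $H_1$ is a sum of $q$ independent terms. Each term equals $\hat g_i$ on the sample $2i-1$, equals $-\hat g_i$ on the sample $2i$, and is zero otherwise. For $v\ge0$, using (7),
$$\mathbb Ee^{\pm vH_1}=\Big(1+\frac2n\sum_i\big(\cosh(v\hat g_i)-1\big)\Big)^q\le e^{2\lambda(\cosh v-1)}\le e^{\lambda v(e^v-1)}.$$
Take $v=t/m$. Then $e^v-1\le m/\lambda$, so the last expression is at most $e^t$. Since $|a|^t\le(t/(ev))^te^{v|a|}$ for all real $a$, we get $\mathbb E|H_1|^t\le2m^t$. ∎

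### 3.4 Proof of the Averaged Exchange Lemma (Lemma 4)

Suppose first that $t$ is finite, and put $\beta=y^{-1/2}$. Since $m\le\sqrt y$, Lemma 5 applies. For any $g$ with $\|g\|_2\le1$, Lemma 6 gives $\|H_r\|_t\le3y^{r/2}$. As $\eta\sqrt y\le1/2$,
$$\|G_\eta-H_0\|_t\le\eta\|H_1\|_t+6\eta^2y.$$
The likelihood ratio of $q$ samples from $p_{z,\eta}$ is $\prod_a(1+\eta z(X_a))$, and $H_0=\mathbb Eg$. By Hölder's inequality and $0\le\varphi\le1$,
$$\mathbb E_z[g(z)\Delta(z)]=\mathbb E_u[\varphi\cdot(G_\eta-H_0)]\le\gamma^{1-1/t}\big(\eta\|H_1\|_t+6\eta^2y\big).$$
The supremum of the left side over $g$ is $\|\Delta\|_2$, so Lemma 7 gives the first bound. The supremum over even $g$ is $\|\Delta^{\rm ev}\|_2$. For even $g$ we have $H_1=0$, which gives the second bound.

Now suppose $q\le m$. The likelihood ratio equals $1+\eta\sum_az(X_a)$ plus a remainder of absolute value at most $e^{\eta q}-1-\eta q\le\eta^2y$. The linear term is odd in $z$ and has absolute value at most $\eta m$. Multiplying by $\varphi$ and taking expectations under $u$ gives both bounds with $t=\infty$. ∎

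## 4 Threshold Testers

This section proves the matching upper bound. Throughout, $1\le T\le\epsilon^{-4}$, so that $x\ge1$, and $\Psi=\Psi(x,\sqrt x)$.

**Theorem 8.** *For every $\delta\in(0,1/2)$, if $q\ge C\sqrt x$ and $k\ge CTe^{C\Psi}$, then there is a $T$-threshold tester with error $\delta$.*

The tester is built from the following local test.

**Lemma 9.** *For every $A\ge1$ there is a constant $C_A$ with the following property. If $q\ge8\sqrt{Ax}$, then there is an event $\mathcal E\subseteq[n]^q$ such that*
$$\gamma:=\Pr_u[\mathcal E]\ge e^{-C_A(1+\Psi)},\qquad\Pr_p[\mathcal E]\ge\Big(1+\frac A{\sqrt T}\Big)\gamma\quad\text{for every $\epsilon$-far }p.$$

*Proof of Theorem 8.* Set $B=2/\delta$, $b=1+B/\sqrt T$ and $A=3B^2$. Then $1+A/\sqrt T\ge b^2$. For large enough $C$, Lemma 9 applies and $k\gamma\ge T$.

> **Tester.** A player whose samples lie in $\mathcal E$ raises an alarm with probability $T/(bk\gamma)$. Every other player stays silent.

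The number of alarms is binomial. Its mean $\mu$ equals $T/b$ under $u$, and is at least $bT$ under any $\epsilon$-far distribution. In both cases, Chebyshev's inequality bounds the error by
$$\frac\mu{(\mu-T)^2}\le\frac b{T(b-1)^2}=\frac b{B^2}\le\delta.\qquad∎$$

### 4.1 The Local Test

We now prove Lemma 9. We may assume $q\le q_0:=\lceil8\sqrt A\,x\sqrt n\rceil$. Indeed, a player can discard extra samples, and at $q=q_0$ we have $\Psi\le x^2n/q_0^2\le1$.

Set $\eta=\epsilon/2$, and let $p^*=p_{z,\eta}$ for $z=(1,\dots,1)$. Let $N_i$ be the number of samples equal to $i$. With $\pi$ a uniformly random permutation of $[n]$, define
$$L=\mathbb E_\pi\prod_{i=1}^n\big(np^*(\pi(i))\big)^{N_i},\qquad\mathcal E=\Big\{L>1+\frac A{\sqrt T}\Big\}.$$
Thus $L$ is the likelihood ratio of a random relabeling of $p^*$. Every statistic $F$ that is invariant under relabeling satisfies
$$\mathbb E_{p^*}F=\mathbb E_u[LF].\tag{11}$$

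**Claim 10.** *Every $\epsilon$-far $p$ satisfies $\Pr_p[\mathcal E]\ge(1+A/\sqrt T)\Pr_u[\mathcal E]$.*

*Proof.* Let $S(r)$ be the sum of the $r$ largest values of $np(i)-1$. This function is concave on $\{0,\dots,n\}$, vanishes at both ends, and has maximum at least $n\epsilon/2$. Hence $S(r)\ge\eta\min\{r,n-r\}$. The right side is the corresponding sum for $p^*$, so $p$ majorizes $p^*$.

As a function of $(N_1,\dots,N_n)$, the statistic $L$ is symmetric and convex, and hence Schur-convex. The indicator of $\mathcal E$ is a nondecreasing function of $L$, so it is Schur-convex too. Rinott's theorem and (11) give
$$\Pr_p[\mathcal E]\ge\Pr_{p^*}[\mathcal E]=\mathbb E_u[L\mathbf 1_{\mathcal E}]\ge(1+A/\sqrt T)\Pr_u[\mathcal E].\qquad∎$$

### 4.2 The Probability of an Alarm

It remains to bound $\gamma$ from below. Implicit constants in this subsection depend only on $A$.

**Claim 11.** $\|L-1\|_4=O(1/\sqrt T)$.

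*Proof.* Use the notation of Section 3.3 with $g\equiv1$, $t=4$ and $\beta=x^{-1/2}\le1$. Then $\cosh(4\beta)-1\le27\beta^2$. By (6) and $q\le q_0$,
$$(\mathbb EW)^h\le\exp\big(729q^2/(nx^2)\big)=O(1).$$
Here $H_0=1$, $H_1=0$ and $\eta/\beta=T^{-1/4}/2$. Lemma 6 gives
$$\|G_\eta-1\|_4\le O(1)\sum_{r\ge2}(\eta/\beta)^r=O(1/\sqrt T).$$
Each $p_{z,\eta}$ is a relabeling of $p^*$, so $L$ is an average of relabelings of $G_\eta$. Minkowski's inequality completes the proof. ∎

**Claim 12.** *There is a statistic $F\ge0$, invariant under relabeling, such that*
$$\mathbb E_uF=1,\qquad\mathbb E_{p^*}F\ge1+2A/\sqrt T,\qquad\ln\mathbb E_uF^2=O(\Psi).$$

*Proof.* We give one statistic for each term of $\Psi$.

*One large collision.* Let $\ell=\lceil7\sqrt{Ax}\rceil\le q$. Let $F$ be $n^{\ell-1}$ times the fraction of $\ell$-subsets of $[q]$ on which all samples are equal. Then $\mathbb E_uF=1$, and
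$$\mathbb E_{p^*}F=\frac1n\sum_i\big(np^*(i)\big)^\ell\ge1+\frac{2h}n\binom\ell2\eta^2\ge1+\frac{\ell^2\epsilon^2}{24}\ge1+\frac{2A}{\sqrt T}.$$
For independent uniform $\ell$-subsets $I,I'$, we have $\mathbb E_uF^2=\mathbb E\,n^{\max\{|I\cap I'|-1,0\}}$. Any $r$ specified indices lie in $I'$ with probability at most $(\ell/q)^r$. Therefore
$$\mathbb E_uF^2\le\mathbb E(1+n)^{|I\cap I'|}\le\sum_r\binom\ell r\Big(\frac{n\ell}q\Big)^r=\Big(1+\frac{\ell n}q\Big)^\ell.\tag{12}$$

*Many disjoint collisions.* Let $j=\lceil12Ax\rceil$, and suppose $q\ge8j$. A *$j$-matching* is a set of $j$ disjoint pairs in $[q]$. Let $F$ be $n^j$ times the fraction of $j$-matchings in which every pair holds two equal samples. Then $\mathbb E_uF=1$, and
$$\mathbb E_{p^*}F=\Big(1+\frac{2h}n\eta^2\Big)^j\ge1+\frac{j\epsilon^2}6\ge1+\frac{2A}{\sqrt T}.$$

Let $M,M'$ be independent uniform $j$-matchings. Their union consists of paths and alternating cycles, where a common pair counts as a cycle. If $Y$ is the number of cycles, then $\mathbb E_uF^2=\mathbb E\,n^Y$.

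Fix $M$. Any $r\le j$ specified disjoint pairs belong to $M'$ with probability
$$\frac{2^rj(j-1)\cdots(j-r+1)}{q(q-1)\cdots(q-2r+1)}\le\omega^r,\qquad\text{where }\omega=\frac{4j}{q^2}.$$
A given pair of $M$ lies on at most $(2j)^{r-1}$ possible alternating cycles with $r$ pairs from $M'$. Bound $n^Y$ by the sum of $n^{|\mathcal C|}$ over all subsets $\mathcal C$ of the cycles. Assign each cycle to its first pair of $M$, in a fixed order. Disjoint cycles are assigned to different pairs, and $2j\omega\le1/8$. Hence
$$\mathbb E_uF^2\le\Big(1+n\sum_{r\ge1}(2j)^{r-1}\omega^r\Big)^j\le\Big(1+\frac{5jn}{q^2}\Big)^j.\tag{13}$$

If $q\ge8j$, the better of (12) and (13) gives $\ln\mathbb E_uF^2=O(\Psi)$. If $q<8j\le104Ax$, then
$$x\ln\Big(1+\frac{xn}{q^2}\Big)\ge\frac x{104A}\ln\Big(1+\frac nq\Big)\ge\frac{\sqrt x}{104A}\ln\Big(1+\frac{\sqrt x\,n}q\Big),$$
so (12) alone suffices. ∎

*Proof of Lemma 9.* Take $F$ from Claim 12. By (11), $\mathbb E_u[(L-1)F]\ge2A/\sqrt T$. The complement of $\mathcal E$ contributes at most $A/\sqrt T$ to this expectation. By Hölder's inequality,
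$$\frac A{\sqrt T}\le\mathbb E_u[(L-1)F\,\mathbf 1_{\mathcal E}]\le\|L-1\|_4\,\|F\|_2\,\gamma^{1/4}.$$
Claims 11 and 12 now give $\gamma\ge e^{-O(1+\Psi)}$. Claim 10 gives the other assertion. ∎

### 4.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* The upper bound is Theorem 8. For the lower bound, use Theorem 3(b) when $\delta<1/3$. When $T=1$, use Theorem 3(a), noting that $\epsilon x=\sqrt x$ in this case. A $T$-threshold tester must have $k\ge T$, since otherwise it never rejects. Thus $q\ge c\sqrt x$ and $3k/T\ge2+k/T\ge e^{c\Psi}$. ∎

*Proof of Corollary 2.* For $T=1$ and any $k'>1$, the inequality $\Psi\le\ln k'$ is equivalent to
$$\epsilon q\ge\min\left\{\sqrt{\frac n{(k')^{\epsilon^2}-1}},\ \frac n{(k')^\epsilon-1}\right\}.$$
By Theorem 3(a), every tester has $q\ge c/\epsilon$ and $\Psi\le C\ln k$, which gives the lower bound.

If $k$ exceeds a suitable constant, Theorem 8 provides a tester whenever $q\ge C/\epsilon$ and $\Psi\le c\ln k$. For bounded $k$ we have $Q(k^c)=\Theta(\sqrt n/\epsilon^2)$, so one player can run a centralized tester while the others stay silent. ∎

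## A Probability Tools

**Hoeffding's lemma.** If $\mathbb EY=0$ and $|Y|\le b$, then $\mathbb Ee^{aY}\le e^{a^2b^2/2}$. In particular, let $S$ be a sum of $t$ independent uniform signs, and let $\Gamma$ be an independent standard Gaussian. Then
$$\mathbb Ee^{S^2/(4t)}=\mathbb Ee^{\Gamma S/\sqrt{2t}}\le\mathbb Ee^{\Gamma^2/4}=\sqrt2.$$

**Bonami's inequality** (see [OD14, Chapter 9]). If $f(Z)=\sum_Ia_I\prod_{s\in I}Z_s$ is a real polynomial in independent uniform signs, then $\|f\|_4^2\le\sum_I3^{|I|}a_I^2$.

**Pinsker's inequality.** The total variation distance between $P$ and $P'$ is at most $\sqrt{\mathrm{KL}(P\|P')/2}$. For Bernoulli distributions with means $a$ and $b\in(0,1)$, the KL divergence is at most $(a-b)^2/(b(1-b))$.

**Berry–Esseen theorem.** If $Y$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $V>0$, then for every real $T$,
$$\big|\Pr[Y<T]-\Phi\big((T-\mu)/\sqrt V\big)\big|\le1/\sqrt V.$$

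**Poisson median.** If $N$ is Poisson with integer mean $q$, then $\Pr[N\ge q]\ge1/2$.

**Rinott's theorem** [Rin73]. A vector *majorizes* another vector with the same sum if, for every $r$, the sum of its $r$ largest entries is at least the corresponding sum for the other vector. A function is *Schur-convex* if it is nondecreasing in this order; every symmetric convex function is Schur-convex. If $(N_1,\dots,N_n)$ is multinomial with parameters $(q,p)$ and $f$ is Schur-convex, then $\mathbb E_pf(N_1,\dots,N_n)$ is a Schur-convex function of $p$.
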